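# Critical moments for Bayesian discriminant functions on three layered neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a quadratic log ratio $Q\in L^2(\mathbf R^d,p)$ of a posteriori probabilities can be approximated in $L^2$-norm by a three layered network whose size does not depend on the accuracy. Square integrability, which has been stated to be sufficient, is not. Every $Q$ has a critical order of moments, equal to $0$, $1$, $3/2$ or $3$, and we determine it in all cases. If $p$ has a finite moment of higher order, $d+5$ logistic units suffice. If the critical order is positive, there is a distribution with all lower moments for which no fixed number of bounded units suffices. For polynomials of degree $k$, the sharp order in general is $2k-1$.

## 1. Introduction

A two-category Bayesian problem is determined by the distribution $p$ of the observation $x\in\mathbf R^d$ and the discriminant function

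$$Q(x)=\log P(\omega_1|x)-\log P(\omega_2|x).$$

Every pair $(Q,p)$ occurs, since we may set $P(\omega_1|x)=\sigma(Q(x))$ with $\sigma$ the logistic function. For normal categories $Q$ is quadratic, and Funahashi [3] approximated $\sigma(Q)$ with $2d$ hidden units. Ito and Srinivasan [8] lowered the number to $d+1$ and approximated the unbounded function $Q$ itself in $L^2(p)$.

Their Theorem 2 assumes only $Q\in L^2(p)$, which they stress is the weakest possible hypothesis. The proof, however, splits $Q$ into squares and approximates each square, and this uses fourth moments. If $p$ has a heavy tail along the zero set of $Q$, then $Q$ can be square integrable while the squares are not. In this paper we determine how many moments are really needed.

After an affine change of variables and subtraction of a constant, a polynomial of degree two is either $q(X)$ or $q(X)+z$. Here $q$ is a nondegenerate quadratic form in $r$ coordinates $X$, and $z$ is a further coordinate. We call the two cases *central* and *parabolic*. Write the signature of $\pm q$ as $(n,n')$ with $n\le n'$, and define $\alpha(Q)$ as follows.

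| Signature | Central | Parabolic |
|---|---|---|
| $(0,n')$ or $(1,1)$ | $0$ | $0$ |
| $(1,n')$, $n'\ge2$ | $0$ | $3/2$ |
| $(2,2)$ | $1$ | $3/2$ |
| $n\ge2$, $n'\ge3$ | $3$ | $3$ |

We prove that $\alpha(Q)$ is the critical order of moments (Theorem 8). In particular, the quadratic half of Theorem 2 of [8] is false as stated for $d\ge4$. Neither a larger number of units nor another bounded activation function repairs it. On the other hand, logistic networks of fixed size never need the fourth moment. Theorem 7 gives the corresponding sharp result for every degree.

## 2. Networks of fixed size and plane waves

Put $\langle x\rangle=(1+|x|^2)^{1/2}$. We write $A\lesssim B$ for $A\le CB$ with a constant $C$.

### 2.1. Networks of fixed size

A network with $N$ hidden units and a linear output is a function

$$f(x)=c+\sum_{i=1}^N a_ih(w_i\cdot x+t_i).$$

We say that *$N$ units suffice* if $Q$ lies in the $L^2(p)$-closure of these functions. In the positive results, $h'$ is any nonzero Schwartz function. This includes $h=\sigma$ and $h=\tanh$.

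If $N$ may grow, the networks are dense in $L^2(p)$ for every bounded nonconstant $h$ [6]. Approximation of polynomials on the whole space by small networks is developed in [7, 8, 9]. The method of [8] is Taylor expansion of $h$ about one point, which in degree $k$ uses the moment of order $2k$. We know of no earlier result on the necessity of a moment condition.

Our constructions use difference quotients in the weights, as in [10]. Their limits are products of polynomials and derivatives of $h$, which are known from the study of closures of networks [4].

### 2.2. Plane waves and annihilating measures

The negative results concern the larger class $\mathcal R_N$ of sums

$$f(x)=\sum_{i=1}^N g_i(w_i\cdot x),\qquad w_i\ne0,$$

where the $g_i$ are arbitrary bounded Borel functions. The *directions* $w_i$ may be rescaled freely. The class is preserved by addition of constants, affine substitutions and convolution with probability measures.

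Let $\mu$ be a finite measure with $Q\in L^2(\mu)$. For a complex measure $\Lambda=\phi\mu$, put $\|\Lambda\|_\mu=\|\phi\|_{L^2(\mu)}$ and $\hat\Lambda(\xi)=\int e^{i\xi\cdot x}d\Lambda$. If $\hat\Lambda$ vanishes on the lines $\mathbf Rw_i$, then each projection of $\Lambda$ by $x\mapsto w_i\cdot x$ is zero. Hence $\int f\,d\Lambda=0$, and

$$\Big|\int Q\,d\Lambda\Big|\le\|\Lambda\|_\mu\,\|Q-f\|_{L^2(\mu)}.\tag{1}$$

Note also that $\mu\ge c\nu$ implies $\|\Lambda\|_\mu\le c^{-1/2}\|\Lambda\|_\nu$.

This duality is classical [1, 6]. The concentration of the spectrum of $f$ on lines is used for lower bounds in [2], and measures on quadrics with vanishing projections are studied in [5]. The difficulty here is to bound $\|\Lambda\|_\mu$ uniformly as the directions approach one another.

## 3. Main Theorem

We first construct the networks, and then the measures needed in (1).

### 3.1. Approximation under moment conditions

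Let $Q$ have degree $k\ge2$, and fix $t_0$ with $h^{(k)}(t_0)\neq0$. We approximate $Q$ through the damped polynomial $Q(x)h^{(k)}(s)$, where $s=t_0+w\cdot x$ and $w$ is small. In this subsection the implied constants may depend on $\delta$, but not on $x$ or $\eta$.

**Lemma 1.** Suppose that for each $\delta>0$ there are a random vector $w$ with $|w|\le2\delta$ and random networks $f_\eta$ with $N$ units, defined for small $\eta>0$, such that

$$|f_\eta(x)|\lesssim\langle x\rangle^k,\qquad \lim_{\eta\to0}f_\eta(x)=Q(x)h^{(k)}(s),\qquad Ef_\eta(x)^2\lesssim1+Q(x)^2+|x|^\alpha.$$

Then $N$ units suffice whenever $Q\in L^2(p)$ and $\int|x|^\alpha dp<\infty$.

**Proof.** Dominated convergence, first in the random parameters and then in $x$, gives $E\|f_\eta-Qh^{(k)}(s)\|^2_{L^2(p)}\to0$. Thus some realization has an arbitrarily small error. Moreover,

$$|Qh^{(k)}(s)-Qh^{(k)}(t_0)|\le C|Q|\min(1,\delta|x|)$$

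with $C$ independent of $\delta$. The right hand side tends to zero in $L^2(p)$ as $\delta\to0$. It remains to divide by $h^{(k)}(t_0)$. ∎

**Lemma 2.** Let $Q\in L^2(p)$. A fixed number of units suffices in each of the following cases.

(a) $Q$ has degree $k$, and $p$ has a finite moment of order $2k-1$.

(b) $Q$ is quadratic and $\alpha(Q)=0$.

(c) $Q$ is quadratic, $\alpha(Q)=1$, and $p$ has a finite moment of some order above $1$.

(d) $Q$ is quadratic, $\alpha(Q)=3/2$, and $p$ has a finite moment of some order above $3/2$.

In (a) the number can be $\binom{d+k+1}{k}$. For quadratic $Q$ it can be $d+2$ in all the central cases and $d+5$ in all the parabolic cases.

**Proof.** We verify the hypotheses of Lemma 1. A quadratic $Q$ is taken in normal form, and unused variables are removed by projecting $p$. We use two kinds of difference quotients.

For the first, choose affine functions $\ell_i$ and numbers $a_i$ with

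$$\sum_i a_i\ell_i^j=0\quad(0\le j<k),\qquad \sum_i a_i\ell_i^k=k!\,Q.\tag{2}$$

This says that $\sum a_i(y+\ell_i(x))^k=k!Q(x)$. Such powers span the polynomials of degree at most $k$ in $(x,y)$, so $\binom{d+k+1}{k}$ terms are enough.

For $q=\sum_{i=1}^r\epsilon_ix_i^2$, only $r+2$ terms are needed. Put $m=\sum\epsilon_ix_i$ and choose distinct nonzero $c,c'$ with $c+c'=\sum\epsilon_i$. Take the functions $x_i$, $m/c$, $m/c'$ with coefficients $2\epsilon_i$, $2c^2/(c'-c)$, $2c'^2/(c-c')$. For $q+z$, add the functions $z+1,z,1,0$ with coefficients $1,-1,-1,1$.

Taylor's formula and (2) give

$$D_\eta:=\eta^{-k}\sum_i a_ih(s+\eta\ell_i)=\sum_i\frac{a_i\ell_i^k}{(k-1)!}\int_0^1(1-\theta)^{k-1}h^{(k)}(s+\theta\eta\ell_i)\,d\theta,\tag{3}$$

which tends to $Qh^{(k)}(s)$.

For the second kind, let $\ell_{ab}$ be affine functions depending smoothly on $a,b$, and put

$$M_\eta[\ell]=\eta^{-2}\{h(\ell_{\eta\eta})-h(\ell_{\eta0})-h(\ell_{0\eta})+h(\ell_{00})\}.$$

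This is the mean of $\partial_a\partial_bh(\ell_{ab})$ over $[0,\eta]^2$. We also use the Schwartz function $H(t)=h'(t)+(t-t_0)h''(t)$.

(a) Let $w$ be uniform in a small cube. The density of $w\cdot x$ is $O(1/|x|)$, so

$$E\,h^{(k)}(s+\tau)^2\lesssim\langle x\rangle^{-1}\quad\text{uniformly in }\tau\in\mathbf R.\tag{4}$$

By (3), $ED_\eta^2\lesssim\langle x\rangle^{2k-1}$.

(b) Except in the parabolic case of signature $(1,1)$, the quadratic part of $Q$ is definite on a hyperplane $v\cdot x=0$, with $|v|=1$. There is then $c>0$ such that $\langle x\rangle^2\lesssim1+|Q|$ where $|v\cdot x|\le c|x|$. Take $w=\delta v$. At all other points, $|s+\theta\eta\ell_i|\ge c\delta|x|/2-C$ for small $\eta$, and (3) is bounded because $h''$ decays rapidly. Thus $|D_\eta|\lesssim1+|Q|$ everywhere.

In the remaining case write $Q=z-uv$, and set

$$\ell_{ab}=t_0+\delta(1+a)(z+b),\qquad m_{ab}=t_0+\delta(z+av+bu+ab).$$

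Then

$$\partial_a\partial_bh(\ell)=\delta H(\ell),\qquad \partial_a\partial_bh(m)=\delta H(m)-\delta^2Qh''(m).$$

Hence $f_\eta=\delta^{-2}(M_\eta[\ell]-M_\eta[m])$ tends to $Qh''(t_0+\delta z)$ and is $O(1+|Q|)$. It has six units, because the terms with $\ell_{00}=m_{00}$ cancel.

(c) Write $q=\det X$ for a $2\times2$ matrix $X$. Let $\theta,\varphi$ be independent uniform angles, and put

$$u(\theta,\varphi)=(\cos\theta,\sin\theta)X(\cos\varphi,\sin\varphi)^T,\qquad y=\partial_\theta\partial_\varphi u.$$

Then $uy-\partial_\theta u\,\partial_\varphi u=q$. Set

$$\ell_{ab}=t_0+\delta(1+a)(u+by),\qquad m_{ab}=t_0+\delta u(\theta+a,\varphi+b).$$

We obtain

$$\partial_a\partial_bh(\ell)=\delta yH(\ell),\qquad \partial_a\partial_bh(m)=\delta\,y(\theta+a,\varphi+b)H(m)-\delta^2qh''(m).$$

The six-unit network $f_\eta=\delta^{-2}(M_\eta[\ell]-M_\eta[m])$ therefore tends to $qh''(t_0+\delta u)$.

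For $0<\gamma<1$ and $0\le b\le1/2$ we have

$$E|u+by|^{-\gamma}\lesssim|X|^{-\gamma}.\tag{5}$$

Indeed, by rotation invariance we may take $X=\operatorname{diag}(\sigma_1,\sigma_2)$ with $|\sigma_1|\ge|\sigma_2|$. For fixed $\varphi$, the function $u+by$ is a sinusoid in $\theta$ of amplitude at least $|\sigma_1\cos\varphi|/2$, and $|\cos|^{-\gamma}$ is integrable over a period.

Since $|y|\le|X|$ and $H(t)^2\lesssim|t-t_0|^{-\gamma}$, it follows that $Ef_\eta^2\lesssim q^2+|X|^{2-\gamma}$. Take $\gamma$ close to $1$.

(d) We use a network for $q(X)$, with $s$ depending only on $X$, and add $M_\eta[s+a+bz]$. The latter is the mean of $zh''(s+a+bz)$. For $0<\gamma\le1$,

$$z^2\langle X\rangle^{-\gamma}\lesssim Q^2+|z|^{2-\gamma/2},\tag{6}$$

because either $|z|\le2|Q|$ or $|z|\le2|q|\lesssim|X|^2$.

Suppose $\pm q=|X|^2-2x_r^2$. Take $w/\delta$ uniform in a small cube around the $r$-th unit vector, and use (3) for $q$. Where $|x_r|>|X|/2$, it is bounded as in (b). Elsewhere, (4) gives

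$$ED_\eta^2\lesssim\langle X\rangle^3\lesssim1+|q|^{3/2}\lesssim1+Q^2+|z|^{3/2}.$$

The added term obeys the same bound by (4) and (6).

For signature $(2,2)$, use the network of (c) with $\delta$ replaced by a uniform variable in $[\delta,2\delta]$. By (5),

$$Eh''(s+\tau)^2\lesssim E\langle u\rangle^{-1}\lesssim\langle X\rangle^{-\gamma}$$

uniformly in $\tau$. Apply (6) with $\gamma$ close to $1$. In both cases there are at most $r+6\le d+5$ units. ∎

### 3.2. Measures on planes

From now on, the implied constants may depend on $N$ and on a bound $L$, but not on the particular directions or on the $g_i$.

Fix an even smooth function $\chi$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\psi(t)=\chi(t)-\chi(2t)$, so that $\sum_{j\ge0}\psi(2^jt)=\chi(t)$ for $t\ne0$. Let $\mu_0=\langle x\rangle^{-d-2k-1}dx$.

Given a polynomial $P$ and a vector $e$, let $\Lambda_0$ be the Schwartz function with Fourier transform $P(\xi)\chi(\xi\cdot e)\chi(|\xi|/2L)$. Then $\|\Lambda_0\|_{\mu_0}\lesssim1$, and

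$$\int Q\,d\Lambda_0=(Q(-i\partial)P)(0),\qquad \hat\Lambda_0(tw)=P(tw)\chi(t)\quad\text{if }w\cdot e=1,\ |w|\le L.\tag{7}$$

We shall cancel the last expression on $N$ lines by measures that annihilate $Q$. The first step is an interpolation in the manner of Whitney [12].

**Lemma 3.** Let $m\ge1$, and let $\ell_1,\dots,\ell_J$ be linear forms on a Euclidean space whose $j$-th powers span the forms of degree $j$, for each $j<m$. On the ball $|z|\le L$, let $F$ be a function whose derivatives of order less than $m$ are bounded and Lipschitz with constants $O(1)$. Let $z_1,\dots,z_N$ be points of this ball with

$$|z_i-z_j|\le L|\ell_\nu(z_i-z_j)|\quad\text{for all }i,j,\nu.$$

Then $F(z_i)=\sum_\nu A_\nu(\ell_\nu(z_i))$ for all $i$, where each $A_\nu$ is a sum of at most $N$ functions

$$a\mapsto\eta^mB((a-a_0)/\eta),\qquad 0<\eta\lesssim1,\quad|a_0|\lesssim1.\tag{8}$$

Here $B$ ranges over a bounded subset of a fixed finite dimensional subspace of $C_c^\infty(\mathbf R)$.

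**Proof.** Discard repeated points. We treat the points in turn, making all derivatives of order less than $m$ of the residual vanish at each.

At $z_j$, let $\eta$ be the distance to the nearest earlier point, with $\eta=1$ for $j=1$. By Taylor's formula, the derivatives of order $l<m$ of the current residual are $O(\eta^{m-l})$ at $z_j$. Its Taylor polynomial of degree $m-1$ is thus $\eta^mT((z-z_j)/\eta)$, where $T$ has bounded coefficients. Write $T=\sum_\nu T_\nu\circ\ell_\nu$, with univariate polynomials of degree less than $m$ and bounded coefficients. Subtract

$$\sum_\nu\eta^mB_\nu(\ell_\nu(z-z_j)/\eta),\qquad B_\nu(a)=T_\nu(a)\chi(3La).$$

This function equals the Taylor polynomial near $z_j$ and vanishes near the earlier points. Its derivatives up to order $m$ are $O(1)$, so the induction continues. ∎

**Lemma 4.** Let $Q$ and $P$ be forms of degree $k$ with $Q(\partial)P\neq0$, and let $1\le m\le k$. Suppose that $Q$ vanishes on the planes $\operatorname{span}(e,e_\nu)$, $\nu=1,\dots,J$. Let $\mu_\nu$ be the image of $\langle(s,u)\rangle^{-2m-1}ds\,du$ under $(s,u)\mapsto se+ue_\nu$, and put $\mu=\mu_0+\sum\mu_\nu$. Then $Q\in L^2(\mu)$ and $\mu(|x|>R)=O(R^{1-2m})$.

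Furthermore, $\|Q-f\|_{L^2(\mu)}\gtrsim1$ for each $f\in\mathcal R_N$ whose directions satisfy

$$w_i\cdot e=1,\qquad|w_i|\le L,\qquad P(w_i)=\sum_\nu A_\nu(w_i\cdot e_\nu),$$

with $A_\nu$ as in Lemma 3.

**Proof.** The first assertions follow from the definition of $\mu$. Let $A$ be a function (8). Let $K$ be the Schwartz function with $\hat K(t,\zeta)=t^k\psi(t)B(\zeta/t)$, and put

$$\lambda(s,u)=\eta^{m+1}K(s+a_0u,\eta u).$$

Then $\hat\lambda(t,ta)=t^k\psi(t)A(a)$. Since $\langle(s,u)\rangle\lesssim\eta^{-1}\langle(s+a_0u,\eta u)\rangle$,

$$\int|\lambda|^2\langle(s,u)\rangle^{2m+1}ds\,du\lesssim\eta^{2m+2}\,\eta^{-1}\,\eta^{-2m-1}=1.$$

For $\lambda_j(y)=2^{-j(k+2)}\lambda(2^{-j}y)$, the same integral is $O(2^{j(2m-2k-1)})=O(2^{-j})$. So $\sum_{j\ge0}\lambda_j$ converges in this weighted norm, and hence in $L^1$. Its Fourier transform at $(t,ta)$ is $t^k\chi(t)A(a)$.

Sum over the terms of $A_\nu$ and carry the result to the $\nu$-th plane. This gives a measure $\Lambda_\nu$ with

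$$\|\Lambda_\nu\|_\mu\lesssim1,\qquad\int Q\,d\Lambda_\nu=0,\qquad\hat\Lambda_\nu(tw_i)=t^k\chi(t)A_\nu(w_i\cdot e_\nu).$$

By (7), we can apply (1) to $\Lambda_0-\sum\Lambda_\nu$. ∎

### 3.3. Measures near a parabolic cylinder

A paraboloid of signature $(1,2)$ contains no plane, so it needs another construction.

**Lemma 5.** Let $Q=z-y^2$ on $\mathbf R^3$, with coordinates $(s,y,z)$. There is a finite measure $\mu$, with $Q\in L^2(\mu)$ and finite moments of all orders below $3/2$, which has the following property. For all $N$ and $L$, we have $\|Q-f\|_{L^2(\mu)}\gtrsim1$ for each $f\in\mathcal R_N$ whose directions $(1,a_i,b_i)$ have length at most $L$ and satisfy

$$|b_i|\,|a_i-a_j|\le L|b_i-b_j|\quad\text{for all }i,j.\tag{9}$$

**Proof.** Put $\zeta=z-y^2$. Let $\nu(\rho,R)$ have density $R^{-1}\rho^{-2}\langle s/R\rangle^{-4}\langle\zeta/\rho\rangle^{-4}$ on $0\le y\le\rho$, and define

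$$\mu=\mu_0+\sum_{n\ge1}\sum_{l=0}^{2n}n^48^{-n}\,\nu(2^n,2^l).$$

Under $\nu(2^n,2^l)$, the integral of $Q^2$ is $O(4^n)$ and that of $|x|^\alpha$ is $O(4^{n\alpha})$ for $0\le\alpha<3/2$. This gives the stated integrability. Rounding to powers of two shows that

$$\mu\gtrsim\rho^{-3}(1+|\log\rho|)^4\,\nu(\rho,R)\qquad\text{for }\rho\gtrsim1,\quad1\lesssim R\lesssim\rho^2.\tag{10}$$

Use (7) with $P(\xi)=\xi_3$ and $e=(1,0,0)$. Then $\int Q\,d\Lambda_0=-i$, and we must cancel $tb_i\chi(t)$ on the $i$-th line. We do this in one frequency band at a time.

*Step 1: the scales.* Fix $T=2^{-j}$ with $j\ge0$, and put $p_i=(u_i,v_i)=T(a_i,b_i)$, discarding repetitions. Use the distance $|\Delta u|+|\Delta v|^{1/2}$. Order the points so that each is farthest from the set of its predecessors, and let $\eta_n$ be that distance for $p_n$. Take $\eta_1=CT^{1/2}$, larger than the diameter. Then $\eta_n$ is nonincreasing, and $p_1,\dots,p_n$ are $\eta_n$-separated. Put

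$$S_n=\frac{\eta_n^3}{\eta_n+|v_n|},\qquad R_n=\frac{\min(\eta_n+|v_n|,\,T)}{\eta_n^2}.$$

Note that $R_n\gtrsim1$ and $R_n\gtrsim T/\eta_n$.

For $1/2\le|t|\le2$, we construct inductively

$$V_n(t,u,v)=\chi\Big(\frac{v-v_n}{\eta_n}\Big)\int_0^{1/\eta_n}\lambda_n(t,y)e^{it(uy+vy^2)}dy$$

with two properties. First, $F_n=tv-V_1-\dots-V_n$ vanishes, together with $\partial_uF_n$ and $\partial_vF_n$, at $p_1,\dots,p_n$ for all such $t$. Second,

$$|\partial_t^m\lambda_n|\lesssim S_n\eta_nR_n^m\qquad(m=0,1,2).\tag{11}$$

For $|u|,|v|\le LT$, we have $|uy+vy^2|\lesssim R_n$ wherever the integrand contributes. So (11) implies, for $a+b\le2$,

$$|\partial_t^m\partial_u^a\partial_v^bV_n|\lesssim S_nR_n^m\eta_n^{-a-2b}.\tag{12}$$

*Step 2: the residual.* Suppose that $V_1,\dots,V_{n-1}$ are constructed. Write $\eta=\eta_n$ and

$$(J_0,J_1,J_2)=(F_{n-1},\ \eta\,\partial_uF_{n-1},\ \eta^2\partial_vF_{n-1})(t,p_n).$$

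We claim that $|\partial_t^mJ_a|\lesssim S_nR_n^m$. For $n=1$ this holds because $S_1$ is comparable to $T$.

For $n>1$, join $p_n$ to a nearest predecessor. Along this segment $|\Delta v|\le\eta^2$. Also (9) and $|\Delta u|\le\eta$ give $\eta|\Delta u|\lesssim S_n$. Taylor's formula at the predecessor bounds $|\partial_t^mJ_a|$ by a constant times

$$\sum_{l<n}\sup\Big(S_n|\partial_t^m\partial_u^2V_l|+\eta^3|\partial_t^m\partial_u\partial_vV_l|+\eta^4|\partial_t^m\partial_v^2V_l|\Big),$$

with suprema over the segment. Because of the cutoff, only indices with $|v_l-v_n|\lesssim\eta_l$ contribute. For these, $\eta_l+|v_l|$ is comparable to $\eta_l+|v_n|$. Since $\eta\le\eta_l$, we get

$$S_l\eta_l^{-2}\le1,\qquad S_l(\eta/\eta_l)^3\lesssim S_n,\qquad R_l\lesssim R_n.$$

The claim follows from (12).

*Step 3: the choice of $\lambda_n$.* For the indices $l\le n$ with $|v_l-v_n|\le3\eta$, and for $a=0,1,2$, define on $0\le\theta\le1$

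$$\phi_{la}(t,\theta)=\theta^a\exp\Big(it\Big[\frac{u_l-u_n}{\eta}\theta+\frac{v_l-v_n}{\eta^2}\theta^2\Big]\Big).$$

These functions have the form $\theta^ae^{i(A_l\theta+B_l\theta^2)}$, and the points $(A_l,B_l)$ are at mutual Euclidean distance at least $1/8$.

Under this separation, their Gram matrix has an inverse bounded in terms of $N$ alone. To see this, take any sequence of such configurations, and pass to a subsequence along which every difference of two points converges or tends to infinity. By van der Corput's lemma [11], $\int_0^1\theta^ae^{i(A\theta+B\theta^2)}d\theta\to0$ as $|A|+|B|\to\infty$. The Gram matrices therefore tend to a block diagonal matrix. Each block is nonsingular, because exponentials of distinct polynomials without constant term are linearly independent over the polynomials.

The bracket in $\phi_{la}$ is $O(R_n)$. Thus the $m$-th $t$-derivatives of $\phi_{la}$, of the Gram matrix and of its inverse are $O(R_n^m)$. The same holds for the linear combinations $\phi_a^*$ of the $\bar\phi_{lb}$ determined by $\int_0^1\phi_a^*\phi_{lb}\,d\theta=\delta_{ln}\delta_{ab}$. Set

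$$\lambda_n(t,y)=\eta\,e^{-it(u_ny+v_ny^2)}\Big(J_0\phi_0^*+\frac{J_1}{it}\phi_1^*+\frac{J_2}{it}\phi_2^*\Big)(t,\eta y).$$

Then (11) holds, and $V_n$ has the same value and gradient in $(u,v)$ as $F_{n-1}$ at $p_n$. At each earlier point its value and gradient vanish, either by the choice of $\phi_a^*$ or by the cutoff. This completes the induction.

*Step 4: the measure.* Let $\check\chi$ have Fourier transform $\chi$. With $\eta=\eta_n$, let $\Lambda_{jn}$ have the density

$$\frac{T}{2\pi}\int G(t,y,\zeta)e^{-itTs}dt,\qquad G=\psi(t)\lambda_n(t,y)\,|t|\eta\,\check\chi(t\eta\zeta)e^{-itv_n\zeta},$$

on $0\le y\le1/\eta$. Integrating in $s$, $\zeta$ and $y$ gives

$$\hat\Lambda_{jn}(tT,tu,tv)=\psi(t)V_n(t,u,v).$$

By (11) and $|v_n|/\eta\lesssim R_n$, we have $|\partial_t^mG|\lesssim S_n\eta^2R_n^m\langle\eta\zeta\rangle^{-4}$ for $m\le2$. Plancherel's theorem yields

$$\int|\Lambda_{jn}|^2\langle Ts/R_n\rangle^4ds\lesssim TS_n^2\eta^4\langle\eta\zeta\rangle^{-8}.$$

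Consequently,

$$\|\Lambda_{jn}\|^2_{\nu(1/\eta,\,R_n/T)}\lesssim R_nS_n^2\le\eta^3.$$

Since $1\lesssim R_n/T\le\eta^{-2}$ and $\eta\lesssim2^{-j/2}$, (10) gives $\|\Lambda_{jn}\|_\mu\lesssim(1+j)^{-2}$. Also $\int Q\,d\Lambda_{jn}=0$, because $Q$ does not depend on $s$ and $\psi(0)=0$.

Hence $\Lambda=\Lambda_0-\sum_{j,n}\Lambda_{jn}$ satisfies $\|\Lambda\|_\mu\lesssim1$ and $\int Q\,d\Lambda=-i$. Its Fourier transform at $t(1,a_i,b_i)$ is

$$tb_i\Big(\chi(t)-\sum_{j\ge0}\psi(2^jt)\Big)=0.$$

The lemma follows from (1). ∎

### 3.4. The critical order of the discriminant function

We remove the restrictions on the directions by averaging over symmetries of $Q$. Let $G$ be a connected Lie group, and let $\pi$ be its Haar measure restricted to a compact neighbourhood of the identity and normalized.

**Lemma 6.** Let $V$ be a finite dimensional real representation of $G$, spanned by the orbit of $v$. For each $\varepsilon>0$ there is $c>0$ such that

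$$\pi\{g:|\ell(gv)|<c|\ell|\}\le\varepsilon\qquad\text{for all }\ell\in V^*.$$

**Proof.** Otherwise, compactness gives a unit functional $\ell$ for which $\ell(gv)$ vanishes on a set of positive measure. This function is analytic in $g$, so it vanishes identically. This contradicts the spanning assumption. ∎

Suppose that $G$ acts by affine maps preserving $Q$. Let $p$ be the law of $gx$, where $g$ has law $\pi$ and $x$ independently has law proportional to $\mu$. Then $p$ inherits the integrability and tail bounds of $\mu$, and

$$\|Q-f\|^2_{L^2(p)}=\frac1{\mu(\mathbf R^d)}\int\|Q-f\circ g\|^2_{L^2(\mu)}\,d\pi(g).$$

Suppose also that, with $\pi$-probability at least $1/2$, the directions of $f\circ g$ satisfy the hypotheses of Lemma 4 or Lemma 5, with bounds independent of $f\in\mathcal R_N$. It follows that

$$\inf_{f\in\mathcal R_N}\|Q-f\|_{L^2(p)}>0\qquad\text{for every }N.\tag{13}$$

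The same measure $p$ serves for all $N$.

**Theorem 7.** Let $k\ge2$. If $p$ has a finite moment of order $2k-1$, then $\binom{d+k+1}{k}$ units suffice for every polynomial $Q\in L^2(p)$ of degree $k$.

The order cannot be lowered. Let $Q=x_1x_2+x_3x_4+x_5^2$ if $k=2$, and let $Q$ be the determinant of a $k\times k$ matrix if $k\ge3$. Then (13) holds for a probability measure $p$ with $Q\in L^2(p)$ and $p(|x|>R)=O(R^{1-2k})$.

**Proof.** The first part is Lemma 2(a). For the second, we choose a linear group $G$ preserving $Q$, a vector $e$, and pairwise independent vectors $e_1,\dots,e_k$ in a plane $E$, with three properties:

- $Q$ vanishes on each $\operatorname{span}(e,e_\nu)$.
- $Q(e_0)\ne0$ for some $e_0\in E$.
- The orbit of $e$ spans $\mathbf R^d$, and the orbit of each $e\wedge e_\nu$ spans $\bigwedge^2\mathbf R^d$.

For $k=2$, let $e_1,e_2,e$ be the first three coordinate vectors, and let $G$ be the identity component of the orthogonal group of $Q$. Both representations are irreducible, the second being the adjoint representation of the simple algebra $\mathfrak{so}(3,2)$.

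For $k\ge3$, let $G=SL_k\times SL_k$ act by $X\mapsto g_1Xg_2^T$. Take the matrix unit $e=E_{12}$, together with $e_\nu=\operatorname{diag}(1-\nu,\dots,k-\nu)$ and $e_0=I$. Only the last spanning assertion needs proof.

The space $\bigwedge^2(\mathbf R^k\otimes\mathbf R^k)$ is the sum of the inequivalent irreducible representations $S^2\otimes\bigwedge^2$ and $\bigwedge^2\otimes S^2$. They are the eigenspaces of the involution which exchanges row indices. This involution fixes $E_{12}\wedge E_{11}$ and negates $E_{12}\wedge E_{22}$. For $j\ge3$, it sends $E_{12}\wedge E_{jj}$ to a basis element not involving $E_{12}$. Since $e_\nu$ has at least two nonzero entries, $e\wedge e_\nu$ is not an eigenvector. Its orbit therefore spans both summands.

Apply Lemma 6 to the functionals $w_i$ and $w_i\wedge w_j$. With probability at least $1/2$, the directions of $f\circ g$, denoted again by $w_i$, can be normalized so that

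$$w_i\cdot e=1,\qquad|w_i|\lesssim1,\qquad|w_i\wedge w_j|\lesssim|(w_i\wedge w_j)\cdot(e\wedge e_\nu)|=|(w_i-w_j)\cdot e_\nu|.$$

Contraction with $e$ gives $|w_i-w_j|\lesssim|w_i\wedge w_j|$. Hence Lemma 3 applies to the projections of the $w_i$ on $E$, with $m=k$, $\ell_\nu(z)=z\cdot e_\nu$ and $F(z)=(z\cdot e_0)^k$. Lemma 4 then applies with $P(\xi)=(\xi\cdot e_0)^k$, since $Q(\partial)P=k!Q(e_0)\neq0$. This proves (13). ∎

**Theorem 8.** Let $Q$ be a polynomial of degree two on $\mathbf R^d$.

(i) Let $Q\in L^2(p)$. If $\alpha(Q)>0$, suppose also that $p$ has a finite moment of some order above $\alpha(Q)$, or of order $3$. Then $d+2$ units suffice if $Q$ is central, and $d+5$ units suffice if $Q$ is parabolic.

(ii) If $\alpha(Q)>0$, there is a probability measure $p$, with $Q\in L^2(p)$ and finite moments of all orders below $\alpha(Q)$, for which (13) holds. If $\alpha(Q)=3$, it can be chosen with a smooth positive density.

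**Proof.** Part (i) is Lemma 2. For (ii), we may change the sign of $Q$ and put $p$ on an affine subspace. It is thus enough to treat one polynomial for each value of $\alpha(Q)$.

*The case $\alpha(Q)=3$.* Theorem 7 with $k=2$ provides $p$. To obtain a density, convolve with the standard normal law $\Phi$ on $\mathbf R^d$. Since $p$ has a second moment, $Q\in L^2(p*\Phi)$. Jensen's inequality gives

$$\|Q-f\|_{L^2(p*\Phi)}\ge\|Q*\Phi-f*\Phi\|_{L^2(p)}.$$

Here $Q*\Phi-Q$ is constant and $f*\Phi\in\mathcal R_N$, so (13) persists.

*The case $\alpha(Q)=1$.* Take $Q=\det$ on $2\times2$ matrices, with $G=SO(2)\times SO(2)$. Let $e=E_{11}$, $e_1=E_{21}$ and $P=\det$, so that $Q(\partial)P=2$.

The directions are matrices $W_i$. Apply Lemma 6 to them, and to the binary quadratic forms $v\mapsto\det(W_iv,W_jv)$ viewed as functionals on $S^2\mathbf R^2$. With probability at least $1/2$, the new directions can be normalized as

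$$W_i=\begin{pmatrix}1&b_i\\a_i&c_i\end{pmatrix}=O(1),$$

and all coefficients of each form are bounded by a constant times the absolute value of its $v_1^2$ coefficient. That coefficient is $a_j-a_i$, while the coefficient of $v_1v_2$ is $\beta=c_j-c_i+b_ia_j-a_ib_j$. Therefore

$$\det W_j-\det W_i=\beta-(a_j-a_i)(b_i+b_j)=O(|a_j-a_i|).$$

Piecewise linear interpolation gives a function $F$, bounded and Lipschitz with constants $O(1)$, such that $F(a_i)=P(W_i)$. Lemmas 3 and 4 with $m=J=1$ give (13), with $p(|x|>R)=O(R^{-1})$.

*The case $\alpha(Q)=3/2$.* Take $Q=z-q(X)$, where $X=(s,y,y')$ and $q=y^2+sy'$. Let $G$ consist of the affine maps

$$(X,z)\mapsto(X',\,z-q(X)+q(X')),\qquad X'=UX+X_0,$$

where $X_0\in\mathbf R^3$ and $U$ lies in the identity component of the orthogonal group of $q$. These maps preserve $Q$. Under their linear parts, the orbit of the unit vector $e$ of the $s$-axis spans $\mathbf R^4$. The vectors $Ue$ span $\mathbf R^3$.

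Write the directions as $w_i=(\xi_i,b_i)\in\mathbf R^3\times\mathbf R$. On passing from $f$ to $f\circ g$, the vector $b_i\xi_j-b_j\xi_i$ is multiplied by $U^T$. Apply Lemma 6 to these vectors and to the $w_i$. With probability at least $1/2$, the new directions can be normalized as $(1,a_i,a_i',b_i)=O(1)$, and

$$|b_ia_j-b_ja_i|\lesssim|b_i-b_j|.$$

Since $b_i(a_j-a_i)=(b_ia_j-b_ja_i)-a_i(b_i-b_j)$, condition (9) follows. Lemma 5 on the hyperplane $y'=0$ now gives (13). ∎

## 4. Discussions

For logistic networks of fixed size, square integrability is sufficient for every quadratic discriminant function exactly when $d\le3$. In higher dimensions it remains sufficient for Lorentzian forms, although their individual squares may fail to be in $L^2(p)$. It fails already for $x_1x_2-x_3x_4$.

The exponents have a simple interpretation. At distance $R$, the error of the damped network is essentially confined to a slab around a random hyperplane. In the general case its square is of order $R^4$, and a given point meets the slab with probability about $R^{-1}$. The corresponding pairs are about $R^2$ and $R^{-1}$ for the central case of signature $(2,2)$, and $R^2$ and $R^{-1/2}$ for the exceptional paraboloids. Theorem 8 shows that no choice of bounded units improves the resulting exponents $3$, $1$ and $3/2$.

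The obstruction concerns the log ratio itself. The networks of [8] converge pointwise to $Q$, so their logistic outputs still approximate $\sigma(Q)$ in $L^2(p)$ for every $p$. The conclusions of [8] for normal distributions are also unaffected.

We have not determined whether the numbers $d+2$ and $d+5$ are minimal. Nor have we decided in every case whether a finite moment of order exactly $1$ or $3/2$ is enough.
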